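# Smoothness of Integral Functionals up to a Change of Variables, and an Analytic Counterexample to the Morse–Sard Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integral functional on $H^1$ whose integrand has bounded continuous second derivatives and is uniformly convex in the gradient becomes $C^2$ after a bi-Lipschitz change of variables. For large systems in $n\ge3$ variables, we show that $C^2$ cannot be replaced by any fixed class $C^{2,\alpha}$. There is a coercive functional of this kind, with real analytic integrand and natural boundary conditions, whose critical values cover an interval. Thus the Morse–Sard theorem and the Łojasiewicz–Simon inequality both fail. Under Dirichlet conditions we obtain an interval of critical values by allowing a $C^\infty$ lower-order term.

**Mathematics Subject Classification (2020).** 49J52, 58E05, 49N60, 35J50.

**Key words:** Second-order differentiability, integral functionals, Morse–Sard theorem, Łojasiewicz–Simon inequality.

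## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded domain with smooth boundary, and let $H$ be $H^1(\Omega,\mathbb R^N)$ or $H^1_0(\Omega,\mathbb R^N)$. We study functionals

$$f(u)=\int_\Omega\phi(x,u,\nabla u)\,dx,\qquad u\in H,\tag{1.1}$$

where $\phi(x,u,P)$ is measurable in $x$ and of class $C^2$ in $y=(u,P)$, with $\phi(\cdot,0)\in L^1$ and $D_y\phi(\cdot,0)\in L^2$. We call $f$ *regular* if, for some $C,\nu>0$,

$$|D_y^2\phi|\le C,\qquad D_P^2\phi\ge\nu I.\tag{1.2}$$

Palais and Smale [19] applied their Morse theory to such functionals, asserting that they are of class $C^2$. This is false in general. Noll [17, 18] established what remains true: $\nabla f$ is Gâteaux differentiable, but the Hessian need not be norm continuous. He also recalls Skrypnik's result that $C^2$ smoothness essentially confines one to quadratic integrands.

This leaves a basic question open. Is the missing smoothness a defect of the linear coordinates on $H$, or is it visible in the critical points and critical values, which are the objects Morse theory is concerned with?

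Earlier work points to the first alternative. Lu [12] proved a Morse lemma and a splitting theorem for these functionals, using local homeomorphisms. When the data and the critical points are smooth, one can work in Hölder spaces, where $f$ is smooth with Fredholm Hessian. The critical values then form a null set (see [6]), and for analytic data the Łojasiewicz–Simon inequality [21] makes $f$ locally constant on its critical set. Kupka's smooth counterexample [10] to the Morse–Sard theorem in Hilbert space lacks the Fredholm property. Singular solutions do exist for systems in $n\ge3$ variables, by Nečas [16], Šverák and Yan [23], and Mooney and Savin [14]. Their functionals are convex, however, and so have a single critical value.

We show that the first alternative holds at order two and the second holds beyond it. Every regular functional becomes $C^2$ after a global bi-Lipschitz change of variables. Consequently, its critical points of nullity at most two have a null set of values (Theorem 3.1).

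Our main result, Theorem 6.2, shows that both statements are sharp. *For every $n\ge3$ and $0<\alpha\le1$ there are an integer $N$ and a regular, coercive functional on $H^1(B,\mathbb R^N)$, where $B$ is the unit ball, which has a real analytic integrand and takes a whole interval of values on critical points of nullity at most three. No bi-Lipschitz change of variables makes it $C^{2,\alpha}$.* The functional satisfies the Palais–Smale condition, and its Hessians are Fredholm. Theorem 6.3 gives an interval of critical values for a Dirichlet problem with a $C^\infty$ lower-order term. It also shows that the minimum of an analytic, uniformly convex integral need not be a $C^{2,\alpha}$ function of polynomial boundary data.

The idea is that an equivariant solution, read in the variable $s=-\log|x|$, is an extremal of a problem on the half-line with discount factor $e^{-ns}$. We let these extremals follow a solenoid [22], so that their energies are expansions $\sum\beta^i\cos2\pi\vartheta_i$ with many choices for each digit.

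Several ingredients have precedents. Such sums appear in Tsujii [24], and digit expansions of critical values go back to Whitney [26]. In growth theory, Boldrin and Montrucchio [3] showed that discounted concave problems admit arbitrary smooth dynamics. Santos [20] and Araujo [2] showed that value functions of strongly concave problems are $C^2$ but need not be $C^3$. Our passage to multiple integrals combines the singular map of [23] with an ansatz like De Giorgi's [5]. The main difficulty is that an interval of critical values requires infinitely many exact coincidences, and these must survive when the integrand is made analytic. Lemma 2.3 provides for this.

## 2. Notions of Smoothness and Approximation

In this section we fix terminology and prove three lemmas. Analytic means real analytic. A smooth function is *uniformly convex* if its Hessian is bounded below by a positive multiple of the identity. We write $D^2F[\xi]$ for $D^2F(\xi,\xi)$ and $\mathcal S$ for the Schwartz space. The *nullity* of a critical point is the dimension of the kernel of the second variation.

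If $G$ is of class $C^{2,\alpha}$ near a point of a Banach space, then its critical points $z,z'$ near that point satisfy

$$|G(z)-G(z')|\le C\|z-z'\|^{2+\alpha}.\tag{2.1}$$

Indeed, by Rolle's theorem the second derivative of $G$ along $[z,z']$ vanishes somewhere.

We use two classical facts about an analytic manifold $\mathcal M$.

(α) (Whitney [25], Grauert [9].) $\mathcal M$ has a closed analytic embedding in a Euclidean space. Smooth functions on $\mathcal M$ can be approximated by analytic ones, with the accuracy and the number of derivatives prescribed separately on each member of a locally finite family of compact sets. On $\mathbb R^d$ the error can therefore be made small in $\mathcal S$.

(β) (Cartan [4], with [9].) If $\mathcal M=\mathcal M_1\cup\mathcal M_2$ with $\mathcal M_i$ open, every analytic function on $\mathcal M_1\cap\mathcal M_2$ has the form $g_1-g_2$, with $g_i$ analytic on $\mathcal M_i$.

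The first two lemmas are of a standard kind; for the first, compare [8, 23].

**LEMMA 2.1.** *Let $F$ be smooth near a compact set $K\subset\mathbb R^d$. Suppose $D^2F>0$ on $K$ and $F(y)>F(x)+DF(x)(y-x)$ for distinct $x,y\in K$. Given a positive definite quadratic form $Q$, there is a smooth uniformly convex function on $\mathbb R^d$ equal to $F$ near $K$ and to $Q+\mathrm{const}$ outside a compact set.*

*Proof.* There are a compact neighbourhood $K'$ of $K$ and $\delta\in(0,1)$ such that
$$F(y)\ge F(x)+DF(x)(y-x)+\delta Q(y-x),\qquad x,y\in K'.$$
This follows from the Hessian condition for nearby points, and from compactness for the others. Let $\hat F(y)$ be the maximum of $Q(y)-k$ and of the right sides over $x\in K'$. Then $\hat F-\delta Q$ is convex. For large $k$ we have $\hat F=F$ on $K'$ and $\hat F=Q-k$ outside a ball.

Choose a cutoff $\chi\in C_c^\infty$ which vanishes near $K$ and equals $1$ near the singular support of $\hat F$. A sufficiently fine mollification $\hat F_\eta$ gives the required function $\chi\hat F_\eta+(1-\chi)\hat F$. □

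**LEMMA 2.2.** *Let $\mathcal N\subset\mathbb R^d$ be the zero set of a polynomial $h\neq0$. Let $F$ be smooth on $\mathbb R^d$ and analytic near $\mathcal N$. There is an analytic $\tilde F$ with the same $2$-jet as $F$ along $\mathcal N$ and with $\tilde F-F$ arbitrarily small in $\mathcal S$.*

*Proof.* By (β), write $F/h^3=g_1-g_2$, with $g_1$ analytic off $\mathcal N$ and $g_2$ analytic near $\mathcal N$. Then $A=h^3g_1=F+h^3g_2$ is analytic on $\mathbb R^d$, and $\psi=(F-A)/h^3$ is smooth. By (α), choose an analytic $\tilde\psi$ with $h^3(\tilde\psi-\psi)$ small in $\mathcal S$. Put $\tilde F=A+h^3\tilde\psi$. □

To a function $\mathcal H(b,q)$ on $\mathbb R^m\times\mathbb R^m$ we associate a discounted Hamiltonian system and a $1$-form,

$$\dot b=\mathcal H_q,\quad \dot q=nq-\mathcal H_b;\qquad\quad\lambda_{\mathcal H}=q\cdot db-\tfrac1n\,d\mathcal H.\tag{2.2}$$

The vector field $Z$ of the system is characterized by $\iota_Zd\lambda_{\mathcal H}=n\lambda_{\mathcal H}$. Hence a diffeomorphism which transports one such form to another conjugates the flows. Also, $\lambda_{\mathcal H}(Z)=0$, and the time-$s$ map multiplies $\lambda_{\mathcal H}$ by $e^{ns}$.

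By unique continuation, one cannot usually make a locally analytic Hamiltonian globally analytic while leaving it unchanged on an open set. One can, however, leave it unchanged up to conjugacy. The combination of Grauert's theorem with Moser's argument below is also used in [11].

**LEMMA 2.3.** *Let $\mathcal H_0$ be smooth on $\mathbb R^{2m}$ and polynomial outside a compact set. Suppose it is analytic near a compact domain $D$ whose boundary $\Sigma$ is analytic and transversal to its flow. Then there are an analytic $\mathcal H$ on $\mathbb R^{2m}$ and an analytic embedding $\Psi$ of a neighbourhood of $D$ into $\mathbb R^{2m}$ such that*
$$\Psi^*\lambda_{\mathcal H}=\lambda_{\mathcal H_0}.$$
*Moreover, $\mathcal H-\mathcal H_0$ can be made arbitrarily small in $\mathcal S$, and $\Psi-\mathrm{id}$ arbitrarily small in $C^1$.*

*Proof.* Choose an analytic $\mathcal H_1$ with $\mathcal H_1-\mathcal H_0$ small in $\mathcal S$. Write $\lambda_i$ and $\Phi^i_s$ for the form and the flow of $\mathcal H_i$.

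By transversality, $\lambda_0$, $\lambda_1$ and their convex combinations restrict to contact forms on $\Sigma$. Gray's stability theorem [7, §2.2] gives a diffeomorphism $\psi$ of $\Sigma$ and a function $\tau$ with
$$\psi^*(\lambda_1|_\Sigma)=e^{n\tau}\lambda_0|_\Sigma.$$
Here $\psi$ is obtained by integrating a vector field determined algebraically by the forms and their differentials. Thus $\psi$ and $\tau$ are analytic, and they tend to $\mathrm{id}$ and $0$ in $C^\infty$ as $\mathcal H_1\to\mathcal H_0$.

On a fixed two-sided collar of $\Sigma$ define
$$\Theta(\Phi_s^0y)=\Phi^1_{s-\tau(y)}\psi(y),\qquad y\in\Sigma.$$
In the flow coordinates $(y,s)$ of $\Phi^i$ we have $\lambda_i=e^{ns}\lambda_i|_\Sigma$. Therefore $\Theta^*\lambda_1=\lambda_0$. By cutting off $\Theta-\mathrm{id}$, extend $\Theta$ from a smaller open collar $O$ to a smooth diffeomorphism of $\mathbb R^{2m}$, with $\Theta-\mathrm{id}$ small in $\mathcal S$.

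Consider the chart $\mathrm{id}$ on $D\cup O$ and the chart $\Theta$ on $(\mathbb R^{2m}\setminus D)\cup O$. Their transition map is analytic. They define a new analytic structure $\mathcal A$ on $\mathbb R^{2m}$ with the usual underlying smooth structure. Let $\lambda_2$ equal $\lambda_0$ on the first chart and $\Theta^*\lambda_1$ on the second. This form is well defined and $\mathcal A$-analytic.

By (α), there is an $\mathcal A$-analytic map $\Upsilon$ into the standard $\mathbb R^{2m}$ with $\Upsilon-\mathrm{id}$ small in $\mathcal S$. It is an isomorphism of analytic manifolds. Hence $\lambda_3=\Upsilon_*\lambda_2$ is analytic in the standard sense, and $\lambda_3-\lambda_0$ is small in $\mathcal S$.

It remains to restore the symplectic form. The forms $\varpi_t=d\lambda_1+t\,d(\lambda_3-\lambda_1)$, $0\le t\le1$, are uniformly nondegenerate. The vector fields defined by $\iota_{Y_t}\varpi_t=\lambda_1-\lambda_3$ are analytic and small in $\mathcal S$. Their time-one map $\Xi$ satisfies $\Xi^*d\lambda_3=d\lambda_1=d\lambda_0$.

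Thus $\lambda=\Xi^*\lambda_3$ is analytic, while $\lambda-\lambda_0$ is closed and small in $\mathcal S$. Since $2m\ge2$, this difference has a primitive which is small in $\mathcal S$. So $\lambda=\lambda_{\mathcal H}$ with $\mathcal H$ as required. Take $\Psi=\Xi^{-1}\circ\Upsilon$ on $D\cup O$. □

## 3. Second-Order Theory – A Normal Form

Let $f$ be regular, and write $Jh=(h,\nabla h)$. As in [17, 18], the Gâteaux derivative of $\nabla f$ is given by
$$\langle H_uh,h\rangle=\int_\Omega D_y^2\phi(x,Ju)[Jh]\,dx.$$
The operators $H_u$ are uniformly bounded. By dominated convergence, $u\mapsto H_u$ is continuous in the strong operator topology. Moreover, (1.2) gives

$$\langle H_uh,h\rangle\ge\tfrac\nu2\|h\|^2-C\|h\|_{L^2}^2.\tag{3.1}$$

By Rellich's theorem, each $H_u$ is therefore Fredholm, and bounded Palais–Smale sequences have convergent subsequences.

The next theorem uses the familiar reduction to finite dimensions (see [1]). It is a global, bi-Lipschitz counterpart of the splitting theorem in [12].

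**THEOREM 3.1.** *Let $f$ be regular.*

(a) *There are a finite-dimensional subspace $Z\subset H$, a function $f_0\in C^2(Z)$, and a bi-Lipschitz bijection $\Phi:H\to H$ such that*
$$f(\Phi(v+z))=f_0(v)+\|z\|^2,\qquad v\in Z,\ z\in Z^\perp.$$

(b) *If $D_y^2\phi$ is Lipschitz in $y$, uniformly in $x$, then $f_0\in C^{2,\alpha}$ for some $\alpha>0$ depending on $f$.*

(c) *The values of $f$ at critical points of nullity at most two form a null set.*

*Proof.* (a) Let $Z$ be spanned by sufficiently many of the first Neumann, respectively Dirichlet, eigenfunctions of the Laplacian. By (3.1), $H_u\ge\nu/4$ on $Z^\perp$ for every $u$. Let $u(v)=v+y(v)$ be the unique minimizer of $f$ on $v+Z^\perp$, and put $f_0(v)=f(u(v))$.

Let $\Pi$ be the projection onto $Z^\perp$, and let $\bar H$ be the mean of the Hessians over $[u(v),u(v')]$. Then $\Pi\bar H(u(v')-u(v))=0$, that is,
$$y(v')-y(v)=-(\Pi\bar H|_{Z^\perp})^{-1}\Pi\bar H(v'-v).$$
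So $y$ is Lipschitz. Strong continuity of the Hessians and $\dim Z<\infty$ now show that $y$ and $\nabla f\circ u$ are $C^1$. Since $\nabla f_0=\nabla f\circ u$, we obtain $f_0\in C^2$ and

$$D^2f_0(v)[e]=\min_{z\in Z^\perp}\langle H_{u(v)}(e+z),e+z\rangle.\tag{3.2}$$

Put $r(v,z)=f(u(v)+z)-f_0(v)$. Uniformly in $v$,
$$c\|z\|^2\le r\le C\|z\|^2,\qquad\|Dr\|\le C\|z\|,\qquad D_zr\cdot z\ge c\|z\|^2.$$
For $z\ne0$ let $\kappa=\sqrt r/\|z\|$. Then $c\le\kappa\le C$, $\|z\|\|D\kappa\|\le C$ and $\kappa+D_z\kappa\cdot z\ge c$.

The map $(v,z)\mapsto(v,\kappa z)$ is bijective on every ray in $z$. By these estimates its derivative is bounded and has a bounded inverse for $z\ne0$. Extended by the identity at $z=0$, it is therefore bi-Lipschitz. Composing its inverse with the bi-Lipschitz map $(v,z)\mapsto u(v)+z$ gives $\Phi$.

(b) The minimizing vector $h=e+z$ in (3.2) satisfies $H_{u(v)}h\in Z$. It thus solves a linear system whose coefficients obey (1.2), with right side bounded in $L^2$ by $C\|e\|$. Meyers' estimate [13] gives $\|Jh\|_{L^{2+\delta}}\le C\|e\|$, with $\delta\in(0,1)$ independent of $v$. (Its proof, by perturbation from $1-\Delta$, applies to these systems under either boundary condition.)

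Use $h$ as a competitor at $v'$, and put $p=(2+\delta)/\delta$. As $D_y^2\phi$ is bounded and Lipschitz,
$$(D^2f_0(v')-D^2f_0(v))[e]\le C\|D_y^2\phi(\cdot,Ju(v'))-D_y^2\phi(\cdot,Ju(v))\|_{L^p}\|e\|^2\le C\|v-v'\|^{2/p}\|e\|^2.$$
Interchanging $v$ and $v'$ proves (b).

(c) The critical points of $f$ and $f_0$ correspond, with equal values and nullities. Near one of nullity at most two, the implicit function theorem reduces $f_0$ to a $C^2$ function of at most two variables with the same critical values. These form a null set by A. P. Morse's theorem [15]. A countable covering completes the proof. □

## 4. Higher-Order Theory – A Discounted Flow

From now on, fix $n\ge3$ and $0<\alpha\le1$. We begin the counterexample with a flow which has no variational structure.

Let $X$ be a vector field with flow $\varphi_s$, let $\Lambda$ be a compact invariant set, and let $c$ be a function. We call $\Lambda$ a *repeller* if it is asymptotically stable for the reversed flow. For $a\in\Lambda$ put

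$$E(a)=\int_0^\infty e^{-ns}c(\varphi_sa)\,ds,\qquad E'(a)=\int_0^\infty e^{-ns}\nabla(c\circ\varphi_s)(a)\,ds.\tag{4.1}$$

**PROPOSITION 4.1.** *On an open subset of some $\mathbb R^m$ there are analytic $X$ and $c$, a repeller $\Lambda$, a three-dimensional analytic submanifold $W$, and an analytic function $g$ on $W$, with the following properties.*

(1) *For some $0<\mu<n/2$, all $a,a'\in\Lambda$ and all $\xi\in\mathbb R^m$,*
$$\langle X(a)-X(a'),a-a'\rangle\le\mu|a-a'|^2,\qquad\langle DX(a)\xi,\xi\rangle\le\mu|\xi|^2.\tag{4.2}$$

(2) *$E'(a)|_{T_aW}=dg(a)$ for $a\in W\cap\Lambda$.*

(3) *There are compact sets $K_j\subset W\cap\Lambda$, decreasing to a point $a_*$, such that $(E-g)(K_j)$ contains an interval of length $l_j>0$, and*
$$l_j/(\operatorname{diam}K_j)^{2+\alpha}\to\infty.$$

*Proof. Step 1: the solenoid.* Let $k=120$, $\ell=k^3$ and $\varrho=6k$. Then $\pi/\ell<\varrho^{-2}$, so we may choose $\beta$ with
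$$\max\{\pi/\ell,\ \varrho^{-2-\alpha}\}<\beta<\varrho^{-2}.$$

Take a Hamiltonian cycle in a centred $k\times k\times k$ grid of spacing $1/(2k)$. Parametrize it at constant speed by $\mathbb T=\mathbb R/\mathbb Z$. Distinct parameters differing by a multiple of $1/\ell$ give points at distance at least $1/(2\sqrt2\,k)>2/\varrho$. By approximation, there is an analytic $\gamma:\mathbb T\to\mathbb R^3$ with $|\gamma|<1/2$ and
$$|\gamma(\vartheta)-\gamma(\vartheta+i/\ell)|>2/\varrho,\qquad 0<i<\ell.$$

Let $\mathcal T=\mathbb T\times B^3$, with $B^3$ the open unit ball. The map
$$R(\vartheta,z)=(\ell\vartheta,\ \gamma(\vartheta)+z/\varrho)$$
embeds $\mathcal T$ onto a relatively compact open subset. Put $T=R^{-1}$ and $\Lambda_0=\bigcap_jR^j(\mathcal T)$. The derivative of $T$ is block triangular, with diagonal blocks $1/\ell$ and $\varrho I$. Hence $\|DT^j\|\le C\varrho^j$.

Define $\tau$ by $e^{-n\tau}=\beta$. Form an analytic manifold $\mathcal M$ from $\mathcal T\times[0,\tau)$ by gluing $(y,\tau)$ to $(Ty,0)$ for $y\in R(\mathcal T)$. Let $X=\partial_s$, where $s$ is the last coordinate. The suspension $\Lambda$ of $\Lambda_0$ is a compact repeller, and over it
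$$\|D\varphi_s\|\le Ce^{\mu_0s}\quad(s\ge0),\qquad\mu_0=\tau^{-1}\log\varrho<n/2.$$

*Step 2: the functions.* Identify $\mathcal T$ with the section $s=0$. Cover $\mathcal M$ by
$$\mathcal M_1=\mathcal M\setminus\mathcal T,\qquad\mathcal M_2=\{\varphi_sy:y\in\mathcal T,\ |s|<\tau/2\}.$$
In the coordinates $(\vartheta,z,s)$ of $\mathcal M_2$, the intersection is $\{s\ne0\}$. By (β), there are analytic $g_i$ on $\mathcal M_i$ with
$$g_1-g_2=e^{ns}\cos2\pi\vartheta\quad(s>0),\qquad g_1-g_2=0\quad(s<0).$$
This difference is annihilated by $n-X$. So $c=ng_i-Xg_i$ is a well defined analytic function on $\mathcal M$.

Let $\vartheta_i(y)$ be the angular coordinate of $T^iy$. Integration between successive returns to the section gives

$$\int_0^{j\tau}e^{-ns}c(\varphi_sy)\,ds=g_2(y)-\beta^jg_2(T^jy)+\sum_{i<j}\beta^i\cos2\pi\vartheta_i(y),\qquad y\in R^j(\mathcal T).\tag{4.3}$$

Put $W=\{0\}\times B^3\subset\mathcal T$ and $g=g_2|_W$. On $W\cap R^j(\mathcal T)$ we have $\ell^i\vartheta_i=0$ in $\mathbb T$, so the sum in (4.3) is locally constant there. Differentiate along $W$ and let $j\to\infty$. Since $\beta\varrho<1$, this proves (2). We also obtain
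$$E-g=\sum_{i\ge0}\beta^i\cos2\pi\vartheta_i\quad\text{on }W\cap\Lambda.$$

Every sequence with $\vartheta_0=0$ and $\ell\vartheta_{i+1}=\vartheta_i$ belongs to exactly one point of $W\cap\Lambda$, namely the point with $z=\sum_{i\ge1}\varrho^{1-i}\gamma(\vartheta_i)$. Let $K_j$ be defined by $\vartheta_0=\dots=\vartheta_j=0$. Its diameter is $O(\varrho^{-j})$.

The $\ell$ choices for $\vartheta_{i+1}$ are equally spaced, and $\pi/\ell<\beta$. Thus any $t\in[-1,1]$ can be written as $\cos2\pi\vartheta_{i+1}+\beta t'$ with $t'\in[-1,1]$. By iteration, $(E-g)(K_j)$ is an interval of length $2\beta^{j+1}$. This proves (3).

*Step 3: an adapted embedding.* Embed $\mathcal M$ analytically in a Euclidean space, and choose $\mu_0<\mu_1<\mu_2<\mu<n/2$. For some $s_0$, the map $\varphi_{s_0}$ expands distances in $\Lambda$ below some $\delta>0$ by at most $e^{\mu_1s_0}$. Once a distance exceeds $\delta$, it can only grow by the bounded factor $\operatorname{diam}\Lambda/\delta$. Hence, for large $s_1$, the map $\varphi_{s_1}$ expands all distances in $\Lambda$, and all tangent vectors over $\Lambda$, by at most $e^{\mu_2s_1}$.

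With $t_i=is_1/p$, re-embed a neighbourhood of $\Lambda$ by
$$\iota(a)=(e^{-\mu_2t_i}\varphi_{t_i}a)_{0\le i<p}\in\mathbb R^m.$$
For distinct $a,a'\in\Lambda$ consider
$$\psi(t)=e^{-2\mu_2t}|\varphi_ta-\varphi_ta'|^2/|a-a'|^2.$$
These functions are uniformly bounded in $C^2[0,s_1]$ and uniformly positive, and $\psi(s_1)\le\psi(0)$. Consequently $\sum\psi'(t_i)\le C$ and $\sum\psi(t_i)\ge p/C$. For large $p$ this gives
$$\frac d{ds}\Big|_{s=0}\log|\iota\varphi_sa-\iota\varphi_sa'|^2=2\mu_2+\frac{\sum\psi'(t_i)}{\sum\psi(t_i)}\le2\mu.$$
The same argument applies to tangent vectors. Thus (4.2) holds in the new embedding for tangential $\xi$.

Finally, extend the flow to a tubular neighbourhood. A normal vector is transported by the normal connection and multiplied by $e^{\mu s}$. This flow is analytic, and $\Lambda$ remains a repeller. Over $\Lambda$ its derivative is the orthogonal sum of the tangential derivative and $e^{\mu s}$ times an isometry, so (4.2) holds for all $\xi$. Extend $c$ to be constant on the normal fibres. Properties (2) and (3) are unaffected. □

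## 5. Higher-Order Theory – Problems on the Half-Line

We next realize this flow by extremals of a convex problem. Put
$$Q(b,v)=(n-1)|b|^2+|b-v|^2,\qquad b,v\in\mathbb R^m.$$
Let $\mathcal E$ be the Hilbert space of curves $b:[0,\infty)\to\mathbb R^m$ with squared norm $\int_0^\infty e^{-ns}Q(b,\dot b)\,ds$. For a uniformly convex $L$ with $L-Q\in\mathcal S$, define
$$\mathcal I(b)=\int_0^\infty e^{-ns}L(b,\dot b)\,ds,\qquad\mathcal H(b,q)=\min_v\,(L(b,v)+q\cdot v).$$

Under the correspondence $v=\mathcal H_q$ we have $L=\mathcal H-q\cdot v$, $L_v=-q$, $L_b=\mathcal H_b$, and

$$D^2L[(\delta b,\delta v)]=\mathcal H_{bb}[\delta b]-\mathcal H_{qq}[\delta q].\tag{5.1}$$

The Euler equation becomes (2.2), and along its orbits $(e^{-ns}\mathcal H)^{\textstyle\cdot}=-ne^{-ns}L$. A bounded orbit therefore satisfies

$$\mathcal I(b)=\tfrac1n\mathcal H(b(0),q(0)),\qquad\mathcal I'(b)\eta=q(0)\cdot\eta(0).\tag{5.2}$$

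**PROPOSITION 5.1.** *For the data of Proposition 4.1 there are an analytic uniformly convex $L$ with $L-Q\in\mathcal S$, a number $\varepsilon>0$, a Lipschitz map $a\mapsto b_a$ from some $K_j$ into $\mathcal E$, and a function $S$ analytic near the points $b_a(0)$, such that:*

(1) *$b_a$ and $\dot b_a$ are bounded;*

(2) *$b_a$ is a critical point of $\mathcal I(b)-S(b(0))$, with value $\varepsilon(E-g)(a)$ and nullity at most three.*

*Proof. Step 1: the adjoint system.* Let $h_\varepsilon(a,p)=p\cdot X(a)+\varepsilon c(a)$. Its discounted system is

$$\dot a=X(a),\qquad\dot p=np-DX(a)^Tp-\varepsilon\nabla c(a).\tag{5.3}$$

By (4.1), the points $\hat a=(a,\varepsilon E'(a))$, $a\in\Lambda$, form a compact invariant set $\hat\Lambda$. Since $(e^{-ns}h_\varepsilon)^{\textstyle\cdot}=-n\varepsilon e^{-ns}c$, we have $h_\varepsilon(\hat a)=n\varepsilon E(a)$.

Introduce
$$b=a-p,\qquad q=\tfrac12(a+p),\qquad\mathcal H^\varepsilon=h_\varepsilon+\tfrac n4(|a|^2-2a\cdot p-|p|^2).$$
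Then $\lambda_{\mathcal H^\varepsilon}=p\cdot da-dh_\varepsilon/n$. Thus (5.3) is the system (2.2) of $\mathcal H^\varepsilon$.

*Step 2: convexity.* Take $\varepsilon=0$. On $\Lambda\times\{0\}$, (4.2) gives
$$4\mathcal H^0_{bb}[\xi]=-\mathcal H^0_{qq}[\xi]=n|\xi|^2-2\langle DX\xi,\xi\rangle\ge(n-2\mu)|\xi|^2.$$
Hence $(b,q)\mapsto(b,\mathcal H_q^0)$ is a diffeomorphism near this set, which it maps onto $\{(a,X(a)):a\in\Lambda\}$. The resulting local Lagrangian has positive definite Hessian by (5.1). At $(a,X(a))$ its $1$-jet is
$$L=\tfrac n4|a|^2-\tfrac12a\cdot X(a),\qquad L_b=nq-\dot q=\tfrac n2a-\tfrac12X(a),\qquad L_v=-\tfrac12a.$$
Its value at $(a',X(a'))$ therefore exceeds its tangent plane at $(a,X(a))$ by
$$\tfrac n4|a-a'|^2-\tfrac12\langle a-a',X(a)-X(a')\rangle\ge\tfrac14(n-2\mu)|a-a'|^2.$$

Lemma 2.1 now gives a uniformly convex extension, equal to $Q+\mathrm{const}$ at infinity. Its Hamiltonian agrees with $\mathcal H^0$ near $\Lambda\times\{0\}$, and we continue to denote it by $\mathcal H^0$.

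*Step 3: analyticity.* For $\varepsilon=0$ and $a$ near $\Lambda$, (5.3) gives $(|p|^2)^{\textstyle\cdot}\ge n|p|^2$. So $\Lambda\times\{0\}$ is a repeller. It has a smooth strict Lyapunov function [27]. Approximating this function analytically, we find a compact neighbourhood $D$ of $\Lambda\times\{0\}$ with analytic boundary transversal to the flow. We take $D$ inside the region where the original formula for $\mathcal H^0$ holds.

Add $\varepsilon\chi c$ to $\mathcal H^0$, where $\chi$ is a compactly supported cutoff equal to $1$ near $D$. For small $\varepsilon>0$, this preserves transversality, uniform convexity in $b$ and uniform concavity in $q$. Also, $\hat\Lambda\subset\operatorname{int}D$.

Apply Lemma 2.3 to obtain $\mathcal H$ and $\Psi$, with the same convexity and concavity. The map $(b,q)\mapsto(b,\mathcal H_q)$ is an analytic diffeomorphism which differs from a linear isomorphism by a Schwartz map. The same is then true of its inverse. Consequently
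$$L(b,v)=\max_q\,(\mathcal H(b,q)-q\cdot v)$$
is analytic, and uniformly convex by (5.1). After adding a constant to $\mathcal H$, we have $L-Q\in\mathcal S$.

*Step 4: the critical points.* Let $(b_a(s),q_a(s))=\Psi(\widehat{\varphi_sa})$. These are bounded orbits of $\mathcal H$, which gives (1). Consider the $m$-dimensional analytic manifold
$$\mathcal L=\{(a,p):a\in W,\ p|_{T_aW}=\varepsilon\,dg(a)\}.$$
It contains $\hat a$ for $a\in W\cap\Lambda$, by Proposition 4.1(2). On it, $\lambda_{\mathcal H^\varepsilon}=d(\varepsilon g-h_\varepsilon/n)$.

As $\varepsilon\to0$, its tangent space at $\hat a_*$ tends to $T_{a_*}W\times(T_{a_*}W)^\perp$, on which $b=a-p$ is injective. Choose $\varepsilon$ small and then $\Psi$ close to the identity. Near $\Psi(\hat a_*)$, the manifold $\Psi(\mathcal L)$ is then a graph over $b$. On this graph define
$$S=\tfrac1n\mathcal H+(\varepsilon g-\tfrac1nh_\varepsilon)\circ\Psi^{-1},$$
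regarded as a function of $b$. We have $dS=q\cdot db$, so the graph is $q=\nabla S(b)$. For $a\in K_j$ with $j$ large, (5.2) shows that $b_a$ is critical, with
$$\mathcal I(b_a)-S(b_a(0))=\tfrac1nh_\varepsilon(\hat a)-\varepsilon g(a)=\varepsilon(E-g)(a).$$

*Step 5: nullity and Lipschitz dependence.* A null vector $\eta\in\mathcal E$ satisfies the Jacobi equation. With $\delta q=-L_{vb}\eta-L_{vv}\dot\eta$, it also satisfies $\delta q(0)=D^2S\,\eta(0)$. Transport $(\eta,\delta q)$ by $D\Psi^{-1}$. We obtain a solution $(\delta a,\delta p)\in L^2(e^{-ns}ds)$ of the linearization of (5.3), with $\delta a(0)\in T_aW$.

If $\delta a(0)=0$, then $\delta a\equiv0$, and (4.2) gives $|\delta p(s)|\ge e^{(n-\mu)s}|\delta p(0)|$. Since $2(n-\mu)>n$, this forces $\delta p\equiv0$. So the kernel injects into the three-dimensional space $T_aW$.

Finally, (4.2) gives $|\varphi_sa-\varphi_sa'|\le e^{\mu s}|a-a'|$. By (5.3), the bounded function $\Delta(s)=|E'(\varphi_sa)-E'(\varphi_sa')|$ satisfies
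$$\dot\Delta\ge(n-\mu)\Delta-Ce^{\mu s}|a-a'|.$$
Integration yields $\Delta(0)\le C|a-a'|/(n-2\mu)$, so $E'$ is Lipschitz. It follows that $|(b_a,\dot b_a)(s)-(b_{a'},\dot b_{a'})(s)|\le Ce^{\mu s}|a-a'|$. As $2\mu<n$, the map $a\mapsto b_a$ is Lipschitz into $\mathcal E$. □

## 6. Higher-Order Theory – Multiple Integrals

Let $B$ be the unit ball of $\mathbb R^n$. We divide volume and surface measure by the area of $\partial B$. Write $\omega=x/|x|$ and $s=-\log|x|$.

We use maps $u$ with values in the trace-free symmetric $n\times n$ matrices, and maps $w$ with values in $\mathbb R^m\otimes\mathbb R^n$. The group $SO(n)$ acts on them in the natural way, and trivially on the factor $\mathbb R^m$. The gradient of an invariant functional at an equivariant map is equivariant. Criticality of such a map can therefore be tested in equivariant directions.

Since $n\ge3$, the stabilizer of $\omega$ fixes only the multiples of $\omega$ in $\mathbb R^n$. Hence the equivariant $H^1$ maps $w$ are exactly $w_b=b(s)\otimes x$, with $b\in\mathcal E$. They satisfy
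$$\nabla w_b=A_\omega(b,\dot b),\qquad A_\omega(b,v):=b\otimes I-v\otimes\omega\otimes\omega,\qquad|A_\omega(b,v)|^2=Q(b,v).$$

The integrand will read $\omega$ from the gradient of the map of Šverák and Yan [23],
$$u_0(x)=|x|\,Y(\omega),\qquad Y(x)=x\otimes x-|x|^2I/n.$$

**PROPOSITION 6.1.** *Let $L$ be analytic and uniformly convex, with $L-Q\in\mathcal S$. There are $M>0$ and an invariant, analytic, uniformly convex function $F_1(P,A)$ such that $F_1-M|P|^2-|A|^2$ is a constant plus a Schwartz function. At $(u_0,w_b)$, the functional $\int_BF_1(\nabla u,\nabla w)$ has value $\mathcal I(b)$. In an equivariant direction $(\eta_0,w_\eta)$, its first and second variations are*

$$2nM\int_{\partial B}\langle Y,\eta_0\rangle+\mathcal I'(b)\eta\qquad\text{and}\qquad\mathfrak q(\eta_0)+\mathcal I''(b)[\eta],\tag{6.1}$$

*where $\mathfrak q$ is a quadratic form with $\mathfrak q(\eta_0)\ge C^{-1}\|\nabla\eta_0\|_{L^2}^2$.*

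*Proof.* We first recover the example of [23] in the form we need. Let $P_\omega=\nabla u_0$, and define $\sigma_\omega$ as follows:
$$\begin{aligned}(P_\omega)_{ijk}&=\delta_{ik}\omega_j+\delta_{jk}\omega_i-\omega_i\omega_j\omega_k-\tfrac1n\delta_{ij}\omega_k,\\(\sigma_\omega)_{ijk}&=(n-1)(\delta_{ik}\omega_j+\delta_{jk}\omega_i)+2\omega_i\omega_j\omega_k-2\delta_{ij}\omega_k.\end{aligned}$$
Direct calculation gives $\operatorname{div}\sigma=0$ and $\sigma_\omega\omega=2nY(\omega)$. As $\sigma$ is bounded, the divergence identity holds across the origin. With $t=\omega\cdot\omega'$ one also finds
$$\langle\sigma_\omega,P_{\omega'}\rangle=2(n^2-n+1)t-2t^3.$$
The derivative of this polynomial on $[-1,1]$ is at least $2(n-2)(n+1)$. Hence

$$\langle\sigma_\omega,P_\omega-P_{\omega'}\rangle\ge(n-2)(n+1)|\omega-\omega'|^2.\tag{6.2}$$

We have $\sum_j(P_\omega)_{ijj}=(n-1/n)\omega_i$. For $P$ near the embedded sphere $\mathcal O=\{P_\omega\}$, let $\hat\omega(P)$ be the unit vector in the direction of $(\sum_jP_{ijj})_i$. Put
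$$F_0(P)=\langle\sigma_{\hat\omega},P-P_{\hat\omega}\rangle+C_0|P-P_{\hat\omega}|^2.$$
By (6.2), $\sigma_\omega$ is normal to $\mathcal O$. So $F_0(P_\omega)=0$ and $DF_0(P_\omega)=\sigma_\omega$. Again by (6.2), the Hessian is positive in tangential directions, and it is positive definite for large $C_0$. Lemma 2.1 and averaging extend $F_0$ to an invariant uniformly convex function, equal to $|P|^2+\mathrm{const}$ at infinity.

For $P$ near $\mathcal O$, decompose $A=A_{\hat\omega}(y)+A^\perp$ orthogonally, with $y\in\mathbb R^{2m}$. Let $0\le\chi(P)\le1$ be an invariant cutoff supported near $\mathcal O$ and equal to $1$ on a smaller neighbourhood. Define
$$\tilde F(P,A)=MF_0(P)+|A|^2+\chi(P)e^{-\delta|A^\perp|^2}(L-Q)(y).$$
Up to an error $O(\sqrt\delta)$, its Hessian in $A$ is a convex combination of the Hessians of $|A|^2$ and of $L(y)+|A^\perp|^2$. Fix $\delta$ so small that it is uniformly positive. The last term of $\tilde F$ is a Schwartz function of $(P,A)$, independent of $M$. Thus $\tilde F$ is uniformly convex for large $M$.

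The function $\tilde F$ is analytic near
$$\mathcal N=\{(P_\omega,A_\omega(y)):|\omega|=1,\ y\in\mathbb R^{2m}\}.$$
This set is algebraic, because $\omega$ is a linear function of $P_\omega$. Apply Lemma 2.2 and average over $SO(n)$. We obtain an analytic, uniformly convex $F_1$ with the same $2$-jet along $\mathcal N$.

If $P'$ is small and fixed by the stabilizer of $\omega$, then $\hat\omega(P_\omega+P')=\omega$. Therefore

$$\tilde F(P_\omega+P',A_\omega(y))=MF_0(P_\omega+P')+L(y).\tag{6.3}$$

The gradient of an equivariant map at $x$ is fixed by the stabilizer of $x$. So we may differentiate (6.3) at $P'=0$ and integrate over $B$. Since $\int_B\langle\sigma,\nabla\eta_0\rangle=2n\int_{\partial B}\langle Y,\eta_0\rangle$, the assertions follow. □

We can now prove the main result.

**THEOREM 6.2.** *Let $n\ge3$ and $0<\alpha\le1$. There are an integer $N$, an analytic uniformly convex $F:\mathbb R^{N\times n}\to\mathbb R$ with bounded derivatives of every order at least two, and a polynomial $\mathsf p(x,U,P)$ of degree at most two in $(U,P)$, such that*
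$$f(U)=\int_B\big(F(\nabla U)+\mathsf p(x,U,\nabla U)\big)\,dx,\qquad U\in H^1(B,\mathbb R^N),$$
*is regular and coercive, and satisfies the Palais–Smale condition. It has a critical point $U_*$ with the following properties.*

(a) *Every neighbourhood of $U_*$ contains a set of critical points whose values cover an interval of positive length. These critical points are Lipschitz maps and have nullity at most three.*

(b) *No inequality $|f(U)-f(U_*)|^\theta\le C\|\nabla f(U)\|$ with $\theta>0$ holds near $U_*$.*

(c) *If $\Phi$ is a bi-Lipschitz map from an open subset of a Banach space onto a neighbourhood of $U_*$, then $f\circ\Phi$ is not of class $C^{2,\alpha}$.*

*Proof.* Take $L$, $S$ and $b_a$ from Proposition 5.1, and $F_1$ from Proposition 6.1.

*Step 1: replacing $S$ by a globally defined function.* For small $t>0$, the map $\xi(b)=b+t\nabla S(b)$ is an analytic diffeomorphism near $b_*=b_{a_*}(0)$. Define
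$$\Gamma_0(\xi(b))=-S(b)-\tfrac t2|\nabla S(b)|^2.$$
Then $\nabla\Gamma_0(\xi(b))=-\nabla S(b)$. For fixed $b$, the point $\xi(b)$ is therefore critical for $\frac1{2t}|b-\xi|^2+\Gamma_0(\xi)$. Its value is $-S(b)$, and its Hessian is the invertible matrix $t^{-1}(I+tD^2S)^{-1}$.

Write $\zeta=(\xi,\xi_0)\in\mathbb R^{m+1}$, and let $h(\zeta)=|\xi-\xi(b_*)|^2+\xi_0^2-\delta^2$ with $\delta$ small. A cutoff and Lemma 2.2 give an analytic $\Gamma$ with $\Gamma-|\zeta|^2\in\mathcal S$ and with the same $2$-jet as $\Gamma_0+h^2$ along the sphere $h=0$.

For $b$ near $b_*$, let $\zeta(b)$ be the point of the upper hemisphere over $\xi(b)$. It is a nondegenerate critical point of $\frac1{2t}|b-\xi|^2+\Gamma(\zeta)$, with value $-S(b)$. Put $\zeta_a=\zeta(b_a(0))$ for $a\in K_j$, with $j$ large. Then $(b_a,\zeta_a)$ is a critical point of

$$\mathcal I(b)+\tfrac1{2t}|b(0)-\xi|^2+\Gamma(\zeta),\qquad(b,\zeta)\in\mathcal E\times\mathbb R^{m+1},\tag{6.4}$$

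with value $\varepsilon(E-g)(a)$ and nullity at most three.

*Step 2: the functional.* Introduce a third field $w'$ with values in $\mathbb R^{m+1}\otimes\mathbb R^n$. Put
$$F_2(A')=\kappa|A'|^2+n\Gamma(\operatorname{tr}A'/n),$$
where the trace is taken componentwise and $\kappa$ is so large that $F_2$ is uniformly convex. Every equivariant $w'$ has the form $\zeta\otimes x+\eta'$, with $\zeta$ constant and $\eta'\in H^1_0$. Since $\int_B\nabla\eta'=0$ and $B$ has measure $1/n$,

$$\int_BF_2(\nabla w')-\kappa\int_{\partial B}|w'x|^2=\Gamma(\zeta)+r(\zeta,\eta'),\tag{6.5}$$

where $C^{-1}\|\nabla\eta'\|_{L^2}^2\le r\le C\|\nabla\eta'\|_{L^2}^2$.

For $U=(u,w,w')$, let $\mathcal D_{ij}U$ denote the infinitesimal generators of the action of $SO(n)$. Each is $x_i\partial_jU-x_j\partial_iU$ plus a constant matrix applied to $U$. Let $\mathrm{pr}(\xi,\xi_0)=\xi$, and define

$$\begin{aligned}f(U)={}&\int_B\Big(F_1(\nabla u,\nabla w)+F_2(\nabla w')+\kappa'\sum_{i<j}|\mathcal D_{ij}U|^2\Big)\\&+\int_{\partial B}\Big(M|u-Y|^2-2nM\langle Y,u-Y\rangle+\tfrac1{2t}|wx-\mathrm{pr}(w'x)|^2-\kappa|w'x|^2\Big).\end{aligned}$$

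The constant $\kappa'\ge0$ is chosen below. The boundary integrand is a polynomial $\psi(x,U)$ of degree two in $U$, and its integral equals $\int_B\operatorname{div}(x\,\psi(x,U))$. This last integrand has degree two in $(U,\nabla U)$ and is affine in $\nabla U$. So $f$ is regular and has the stated form, with $F=F_1+F_2$. It is also invariant.

*Step 3: critical points, nullity and coercivity.* Put
$$U_a=(u_0,\ w_{b_a},\ \zeta_a\otimes x),\qquad U_*=U_{a_*}.$$
These are Lipschitz maps, and $a\mapsto U_a$ is Lipschitz into $H^1$. The operators $\mathcal D_{ij}$ vanish on the subspace $H_{\rm eq}$ of equivariant maps. The boundary terms in $u$ cancel the first term of (6.1). Hence, by (6.1), (6.4) and (6.5), $U_a$ is critical and

$$f(U_a)=\varepsilon(E-g)(a).\tag{6.6}$$

On $H_{\rm eq}$, the second variation is the direct sum of that of (6.4) and of positive definite forms in $\eta_0$ and $\eta'$. Its kernel there has dimension at most three.

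By invariance, the second variation splits along $H_{\rm eq}\oplus H_{\rm eq}^\perp$. On the second summand,

$$\|U\|_{L^2}^2\le C\sum_{i<j}\|\mathcal D_{ij}U\|_{L^2}^2.\tag{6.7}$$

To see this, write a rotation $\mathsf g$ as the exponential of a skew matrix of bounded norm. This bounds $\|\mathsf gU-U\|_{L^2}^2$ by the right side. Now average over $\mathsf g$, and use that $\mathsf gU$ has mean zero. Apply (3.1) to the functional with $\kappa'=0$. Together with (6.7), it shows that for large $\kappa'$ all second variations are positive definite on $H_{\rm eq}^\perp$. So $U_a$ has nullity at most three.

Next, $f(U)=f_\infty(U)+O(1+\|U\|)$, where the invariant quadratic form $f_\infty$ is obtained by dropping all Schwartz, linear and constant terms. By the argument just given, $f_\infty$ is coercive on $H_{\rm eq}^\perp$ for large $\kappa'$. On $H_{\rm eq}$ it dominates
$$M\|\nabla u\|_{L^2}^2+M\|u\|_{L^2(\partial B)}^2+\|b\|_{\mathcal E}^2+|\zeta|^2+\kappa\|\nabla\eta'\|_{L^2}^2.$$
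Thus $f$ is coercive. The Palais–Smale condition follows from (3.1).

*Step 4: conclusion.* Statement (a) follows from (6.6) and Proposition 4.1(3), and it implies (b).

For (c), note that $|f(U)-f(U_a)|\le C\|U-U_a\|^2$. Hence $\Phi^{-1}(U_a)$ is a critical point of $f\circ\Phi$. If $f\circ\Phi$ were $C^{2,\alpha}$, then (2.1) would give $l_j\le C(\operatorname{diam}K_j)^{2+\alpha}$ for large $j$. This contradicts Proposition 4.1(3). □

The same ingredients apply to Dirichlet problems.

**THEOREM 6.3.** *Let $n\ge3$ and $0<\alpha\le1$, and let $F_1$ be the analytic, uniformly convex function used above.*

(a) *There is a compactly supported $C^\infty$ function $G(x,w)$ such that the critical values of*
$$\int_B\big(F_1(\nabla u,\nabla w)+G(x,w)\big)\,dx,\qquad(u,w)=(Y,0)\text{ on }\partial B,$$
*cover an interval of positive length.*

(b) *The minimal energy*
$$V(b)=\min\Big\{\int_BF_1(\nabla u,\nabla w):(u,w)=(Y,b\otimes x)\text{ on }\partial B\Big\},\qquad b\in\mathbb R^m,$$
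*is of class $C^2$ but not of class $C^{2,\alpha}$.*

*Proof.* (a) We continue the curves $b_a$ backwards to a common endpoint. The characteristics of

$$n\bar S=\bar S_s+\mathcal H(b,\nabla_b\bar S)\tag{6.8}$$

are orbits of (2.2), and along them $(e^{-ns}\bar S)^{\textstyle\cdot}=-e^{-ns}L$. Let $S^+$ be the solution near $(0,b_*)$ with $S^+(0,\cdot)=S$.

Fix an extremal with $b(-1)=0$. Since $\mathcal H_{qq}$ is definite, the nearby extremals with the same starting point form a field near a time $s_0$ slightly larger than $-1$. Let $S^-(s,b)$ be $-e^{ns}$ times the action along this field from time $-1$ to $(s,b)$. It also solves (6.8).

Choose a smooth curve $\bar b$ on $[s_0,0]$ which follows the fixed extremal near $s_0$ and the extremal $b_{a_*}$ near $0$. Put $\bar q=-L_v(\bar b,\dot{\bar b})$. Using a partition of unity in $s$, combine $S^-$, $\bar q(s)\cdot b$ and $S^+$ into a function $\bar S$ near the graph of $\bar b$. It satisfies $\nabla_b\bar S(s,\bar b)=\bar q$, and equals $S^-$ and $S^+$ near the respective ends. The function
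$$\mathcal G(s,b)=n\bar S-\bar S_s-\mathcal H(b,\nabla_b\bar S)$$
vanishes for $s$ near both ends. Cut it off away from the graph of $\bar b$.

Near this graph, $\bar S$ solves (6.8) for the Hamiltonian $\mathcal H+\mathcal G$. The solutions of $\dot b=\mathcal H_q(b,\nabla_b\bar S)$ near $\bar b$ are therefore extremals of $L+\mathcal G$. For $a$ near $a_*$, this extends $b_a$ to an extremal on $[-1,\infty)$ with $b_a(-1)=0$. Its action on $[-1,0]$ is $-S(b_a(0))$, so its total action is $\varepsilon(E-g)(a)$.

On the ball of radius $e$, put $G(x,w)=\mathcal G(-\log|x|,wx/|x|^2)$, with a radial cutoff for large $|w|$. This term is invariant. By (6.3), the maps $(u_0,w_{b_a})$ are critical points with common boundary values, and their energies are $\varepsilon(E-g)(a)$. Rescaling to $B$ proves (a).

(b) By Proposition 6.1 and convexity, $V(b)$ is the minimum of $\mathcal I$ over curves starting at $b$. The proof of (3.2), with $H^1_0$ in place of $Z^\perp$, shows that $V\in C^2$. Since $\mathcal I$ is convex, (5.2) shows that $b_a(0)$ is a critical point of $V-S$, with value $\varepsilon(E-g)(a)$. Now (2.1) and Proposition 4.1(3) exclude $V\in C^{2,\alpha}$. □

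*Remarks.* (1) By Theorem 3.1(c), the nullity bound in Theorem 6.2(a) cannot be lowered. Theorem 6.2(c) shows that the exponent in Theorem 3.1(b) has no positive lower bound valid for all systems, even with analytic integrands on a fixed ball in $\mathbb R^3$.

(2) The critical points $U_a$ are Lipschitz, and analytic away from the origin. A single point of discontinuity of the gradient is thus enough to destroy the conclusions of [6] and [21].

(3) The integer $N$ in our construction is large, and we have not estimated it. We leave open its least possible value, and whether the lower-order term in Theorem 6.3(a) can be taken analytic.
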